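# PSPACE-completeness of a one-dimensional optimal switching problem in the multi-regime case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal switching of a geometric Brownian motion, with power profits and constant switching costs, has explicit solutions when there are two regimes. We determine the difficulty of this problem when the number $d$ of regimes is part of the data. With parameters and accuracy written in binary, approximating the value at one state is PSPACE-complete, and deciding whether it is optimal to switch at that state is PSPACE-hard. Hardness holds when the regimes differ only by a coefficient in the profit, and also when they differ only by their drift. It concerns high accuracy, since the hard instances have exponentially small gaps. We also show that, for odd $d\ge5$, a continuation region can have at least $2^{(d-3)/2}$ connected components.

**Key words:** Optimal switching, system of variational inequalities, concave envelope, switching regions, computational complexity.

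**MSC Classification:** 60G40, 93E20, 49L25, 68Q17.

## 1 Introduction

Optimal switching is a basic model of investment under uncertainty. A firm observes a price, operates in one of finitely many regimes, and pays a fixed cost whenever it changes regime. Since the entry and exit model of Dixit [6], much of the literature has aimed at explicit solutions, which describe the optimal strategy by a few thresholds computed from the parameters.

This aim has been reached for many problems with two regimes, see [3], [7], [2] and recently [16]. Ly Vath and Pham [9] formulate the problem for $d$ regimes of a geometric Brownian motion. They solve it for $d=2$ in two situations: a common power profit with different diffusions, and a common diffusion with different profits. For more regimes, Pham, Ly Vath and Zhou [11] study the switching regions under structural assumptions and obtain a quasi-explicit solution for $d=3$. Suzuki [14] computes piecewise classical solutions recursively in the number of remaining switches. One may then hope that the general case only needs more bookkeeping, since the state is one-dimensional and each regime has an elementary differential equation.

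In this paper, we show that there is an obstruction. We consider profits $k_ix^\gamma$ with a fixed rational exponent $\gamma\in(0,1)$, and positive constant costs satisfying the triangular condition. The number of regimes is part of the input, and all numbers, including the accuracy, are rationals written in binary. We prove the following.

⋆ Approximating the value at one state is PSPACE-complete, and deciding whether to switch at that state is PSPACE-hard. Hardness holds in each of the two situations of [9].

⋆ With $2n+3$ regimes, a continuation region can have at least $2^n$ connected components.

Hence, unless P = PSPACE, no solution of the $d$-regime problem yields $N$ digits of the value in time polynomial in $N$ and in the size of the data. Unless NP = PSPACE, the method of guessing and verifying also fails: the optimal decision does not always have a short proof that can be checked in polynomial time. These statements do not concern a fixed $d$, nor numerical schemes whose cost is polynomial in the inverse of the accuracy.

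PSPACE-hardness is known for stochastic control problems whose dimension grows with the input [10]. The closest result that we know is that of Fearnley, Ibsen-Jensen and Savani [8] on priced timed games with one clock, where two players are opposed. Here there is a single controller and a single scalar diffusion, which need not even depend on the regime.

Our proof uses the description of one-dimensional stopping problems by concave envelopes [4], [2]. It also uses the observation of [5] that one waits near a point of indifference between two projects. We show that two additional regimes turn every such point into two new ones, so that the state can store a word of $n$ bits. Further regimes write and read this word. The controller resolves existential quantifiers, and the Brownian motion resolves universal ones. Writing an assignment and reading it back is a familiar device for pushdown games [15]. The new point is that it can be done with constant costs and a scalar state.

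The paper is organized as follows. Section 2 defines the problem and the computational questions. Section 3 introduces networks of envelopes and realizes them by switching problems. In Section 4 we encode quantified Boolean formulas by networks. Section 5 contains the main theorems. The polynomial space bound is proved in the Appendix.

## 2 Formulation of the optimal switching problem

We fix a rational $\gamma\in(0,1)$. An *instance* consists of a set of regimes $\mathbb I_d=\{1,\dots,d\}$ and rational numbers

$$r>0,\qquad b_i<r,\qquad \sigma_i>0,\qquad k_i>0,\qquad g_{ij}>0\quad(i\ne j).$$

We put $g_{ii}=0$ and assume the triangular condition

$$g_{il}<g_{ij}+g_{jl},\qquad j\neq i,l. \tag{2.1}$$

A strategy is a nondecreasing sequence of stopping times $\tau_n\to\infty$, together with $\mathcal F_{\tau_n}$-measurable regimes $\iota_n$. Let $I_t$ be the regime in force at time $t$. Starting from $X_0=x$ and $\iota_0=i$, the state follows

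$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,$$

and the value function is

$$v_i(x)=\sup E\Big[\int_0^\infty e^{-rt}k_{I_t}X_t^\gamma\,dt-\sum_{n\ge1}e^{-r\tau_n}g_{\iota_{n-1}\iota_n}\Big].$$

This is the model of [9] with power profits and positive costs. We allow simultaneous switches, which by (2.1) does not change the value. Set $\mathcal Mv_i=\max_{j\ne i}(v_j-g_{ij})$, so that $v_i\ge\mathcal Mv_i$. The switching and continuation regions are

$$\mathcal S_i=\{v_i=\mathcal Mv_i\},\qquad \mathcal C_i=\{v_i>\mathcal Mv_i\}.$$

We study two promise problems at the state $x=1$. The input is an instance, a regime $i$ and rationals $\xi$ and $\Delta>0$, all in binary.

- **VALUE:** distinguish $v_i(1)\ge\xi+\Delta$ from $v_i(1)\le\xi$.
- **SWITCH:** distinguish $v_i(1)\ge\mathcal Mv_i(1)+\Delta$ from $1\in\mathcal S_i$.

For the lower bounds we fix rationals $r>0$, $\sigma>0$ and $b<r$, and consider two classes of instances with discount rate $r$.

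**(HP)** Identical diffusions: $b_i=b$ and $\sigma_i=\sigma$ for all $i$.

**(HD)** Identical profits and volatilities: $k_i=1$ and $\sigma_i=\sigma$ for all $i$.

## 3 System of variational inequalities and networks of envelopes

We work in the variable $y=x^\gamma$. We write $Y=X^\gamma$ and $u_i(y)=v_i(y^{1/\gamma})$, and keep the notations $\mathcal M$, $\mathcal S_i$, $\mathcal C_i$. Put

$$s_i=\tfrac12\gamma^2\sigma_i^2,\qquad \beta_i=\gamma b_i-\tfrac12\gamma(1-\gamma)\sigma_i^2<r,$$

$$\mathcal A_iU=s_iy^2U''+\beta_iyU'-rU+k_iy.$$

We use two standard facts, see [9, Section 3]. The functions $u_i$ are continuous and satisfy the dynamic programming principle. On $\mathcal C_i$, the function $u_i$ is $C^2$ and $\mathcal A_iu_i=0$.

Never leaving regime $i$ yields $K_iy$, where $K_i=k_i/(r-\beta_i)$. We set $K^*=\max_iK_i$.

**Lemma 3.1** *Let $U_j$, $j\in\mathbb I_d$, be bounded below on an interval $O$, with locally Lipschitz derivatives and $\mathcal A_jU_j\le0$ a.e. on $O$. Follow a strategy from $(y,i)$ and interrupt it at a stopping time $\tau$, in regime $\iota$. Assume that until then $Y$ stays in $O$, and that each switch from $j$ to $l$ costs at least $U_l(Y)-U_j(Y)$. Then the expected net profit collected before the interruption is at most*

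$$U_i(y)-E\big[e^{-r\tau}U_\iota(Y_\tau)1_{\tau<\infty}\big].$$

**Proof.** Apply Itô's formula to $e^{-rt}U_{I_t}(Y_t)$ between switches. It holds for such functions because the diffusion is nondegenerate. Each jump is at most the discounted cost paid. We conclude by localization and Fatou's lemma. □

The choice $U_j=K^*y$ shows that the conditional expectation of the running profit after a stopping time $\tau$ is at most $e^{-r\tau}K^*Y_\tau$. The payoff of a given strategy is therefore affine in $y$, with slope in $[0,K^*]$. Thus

$$K_iy\le u_i(y)\le K^*y,\qquad u_i\text{ is }K^*\text{-Lipschitz}. \tag{3.1}$$

We now describe the limit of the problem at small scales. A *parabola of curvature $\kappa$* is a polynomial with second derivative $\kappa$. For $\kappa>0$ and a Lipschitz function $h$ on $\mathbb R$, let $\Gamma_\kappa h$ be the infimum of the parabolas of curvature $\kappa$ lying above $h$. Then $\Gamma_\kappa h-\kappa t^2/2$ is the concave envelope of $h-\kappa t^2/2$, so that

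$$\Gamma_\kappa h(t)=\sup_{p,p'\ge0,\ p+p'>0}\Big[\frac{p'h(t-p)+p\,h(t+p')}{p+p'}-\frac\kappa2pp'\Big]. \tag{3.2}$$

**Definition 3.1** *A network is a list of functions on $\mathbb R$, called nodes, of the form*

$$R_1=0,\qquad R_2=2t,\qquad R_i=\Gamma_{\kappa_i}h_i,\quad h_i=\max_{j\in E_i}(R_j+c_{ij}),\quad 3\le i\le d.$$

*Here $E_i\subset\{1,\dots,i-1\}$, and $\kappa_i\ge1$ and $c_{ij}$ are rational. The pairs $(i,j)$ with $j\in E_i$ are the edges. We require a path of edges from each $i\ge3$ to node $1$.*

Let $c=\sum|c_{ij}|$ and $\bar t=c+2d$.

**Lemma 3.2** *For $i\ge3$:*

*(i) $R_i$ is convex with slopes in $[0,2]$, and $R_i\ge-c$. Its derivative is Lipschitz, with $R_i''\le\kappa_i$ a.e.*

*(ii) On each component of $\{R_i>h_i\}$, $R_i$ is a parabola of curvature $\kappa_i$. The component has length at most $2/\kappa_i$, and $h_i$ is not affine on it.*

*(iii) On each of the half-lines $t\le-\bar t$ and $t\ge\bar t$, $R_i$ is affine and equal to $h_i$.*

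**Proof.** Convexity and the bound on the slopes pass from $h_i$ to $R_i$ by (3.2). Since $R_i-\kappa_it^2/2$ is concave, the regularity follows. A path to node 1 gives $R_i\ge-c$.

A concave envelope is affine where it exceeds the function. This gives the first claim of (ii), and the length is bounded by (i). If $h_i$ were affine on the component, $R_i-h_i$ would be convex, positive inside and zero at both ends, which is impossible.

Let $\underline R_i$ be defined like $R_i$ with all envelopes omitted. It is a maximum of lines with slope 0 or 2 and intercept in $[-c,c]$. Hence it is affine on $t\le-c$ and on $t\ge c$. By (ii) and induction, $R_i=h_i=\underline R_i$ for $|t|\ge c+2i$. □

Let $s,\beta$ be the values of $s_i,\beta_i$ for $(b_i,\sigma_i)=(b,\sigma)$. Put $\bar K=1/(r-\beta)$ and $\Lambda=1+\max|c_{ij}|$. Given $\lambda,\rho>0$, we write $t=(y-1)/\rho$ and $\mathcal W=\{y:|t|\le\bar t\}$, and define

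$$w_1=\bar Ky,\qquad w_2=(\bar K+2\lambda\rho)y,\qquad w_i=\bar Ky+\lambda\rho^2\big(R_i(t)-\Lambda i\big),\quad i\ge3.$$

For each edge we define $G_{ij}$ by

$$w_j(y)-G_{ij}=\bar Ky+\lambda\rho^2\big(R_j(t)+c_{ij}-\Lambda i\big). \tag{3.3}$$

These are positive constants:

$$G_{i1}=\lambda\rho^2(\Lambda i-c_{i1}),\quad G_{i2}=\lambda\rho^2(\Lambda i-c_{i2})+2\lambda\rho,\quad G_{ij}=\lambda\rho^2\big(\Lambda(i-j)-c_{ij}\big),\ \ j\ge3.$$

**Proposition 3.1** *Fix one of the classes (HP), (HD). From a network and a rational $\eta\in(0,1)$, one can compute in polynomial time rationals $\lambda,\rho>0$ and an instance of this class with $d$ regimes, such that $\mathcal W\subset[\frac12,\frac32]$ and the following hold.*

*(a) $u_2=w_2$, and $|u_i-w_i|\le\eta\lambda\rho^2$ on $\mathcal W$ for all $i$.*

*(b) Let $i\ge3$. Then $g_{il}\le G_{il}+\eta\lambda\rho^2$ for $l\in E_i$. For each $j\ne i$ there is $l\in E_i$ with $u_j-g_{ij}\le u_l-G_{il}$ on $\mathcal W$, and with $l\ne2$ if $j\ne2$.*

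*(c) For $i\ge3$, $y_0\in\mathcal W$ and $p\in\{\bar K,K_2\}$, the function $u_i(y)-py-\lambda\kappa_i(y-y_0)^2/16$ has no local maximum in $\mathcal C_i\cap\mathcal W$.*

*In particular, for $i\ge3$,*

$$u_i-\mathcal Mu_i\ge\lambda\rho^2\big(R_i(t)-h_i(t)-2\eta\big)\quad\text{on }\mathcal W. \tag{3.4}$$

**Proof.** We denote by $M$ various numbers bounded by $2^{P}$, where $P$ is a fixed polynomial in the size of the network. They do not depend on $\eta$, $\rho$ or the number $\zeta$ below.

*Step 1: the instance.* Take $\lambda=1/(2s\max_i\kappa_i)$. We impose

$$K_1=\bar K,\qquad K_2=\bar K+2\lambda\rho,\qquad (r-\beta_i)\bar K-k_i=s\lambda\kappa_i,\quad i\ge3. \tag{3.5}$$

Under (HP) these relations determine rationals $k_i\ge\frac12$. Under (HD) they determine $\beta_i$, and so $b_i=b+(\beta_i-\beta)/\gamma$. For small $\rho$, in both cases, $b_i<r$ and $|\beta_i|\le\bar\beta:=|\beta|+1/\bar K$. Since $K^*=K_2$, (3.1) gives $u_2=w_2$.

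For pairs $i\ne j$ that are not edges, put $G_{ij}=H$, a large number. Define $g_{ij}$ as $\delta$ plus the least $G$-cost of a path from $i$ to $j$, where $\delta=\eta\lambda\rho^2/(2d)$. Then (2.1) holds.

By (3.5), for $i\ge3$ and any function $R$ with Lipschitz derivative,

$$\mathcal A_i\big(\bar Ky+\lambda\rho^2R(t)\big)=\lambda\big[sy(yR''-\kappa_i)+\rho\beta_iyR'-r\rho^2R\big]. \tag{3.6}$$

*Step 2: lower bound.* For $i=1,2$, we have $u_i\ge w_i$ by (3.1). For $i\ge3$, start in $\mathcal W$ and use the following strategy. In a regime $i\ge3$, wait until $R_i(t)=h_i(t)$, then switch to some $l\in E_i$ attaining the maximum in $h_i$. Never leave regimes 1 and 2.

There are at most $d$ switches, and $w_i=w_l-G_{il}$ at each of them. By Lemma 3.2, $Y$ stays in $\mathcal W$ until the time $\tau$ at which regime 1 or 2 is reached. While we wait, $R_i''=\kappa_i$, so that $|\mathcal A_iw_i|\le M\lambda\rho$ by (3.6).

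For small $\rho$, the drift of $(Y-1)^2$ is at least $s/4$ on $\mathcal W$. Hence $E\tau\le M\rho^2$. Since $g\le G+\delta$, Itô's formula gives

$$u_i\ge w_i-M\lambda\rho^3-d\delta\quad\text{on }\mathcal W. \tag{3.7}$$

*Step 3: upper bound.* Fix $q>0$ with $sq(q+1)+\bar\beta q\le r/2$. Let $R_*=\Gamma_{1/2}\max(0,2t)$. This function equals $(t+2)^2/4$ on $[-2,2]$ and $\max(0,2t)$ elsewhere. For $\zeta\in(0,1)$, set $U_1=w_1$, $U_2=w_2$ and

$$U_i=(1-\zeta)w_i+\zeta\big(\bar Ky+\lambda\rho^2R_*(t)+\lambda\rho^2y^{-q}\big),\qquad i\ge3.$$

Then $U_i\ge U_l-G_{il}$ along every edge. For $l\ge3$ this follows from $w_i\ge w_l-G_{il}$ and $G_{il}>0$. For $l=1,2$ we also use $R_*\ge R_l$.

The function $(1-\zeta)R_i+\zeta R_*$ has second derivative at most $\kappa_i-\zeta/2$ on $[-\bar t,\bar t\,]$, and zero outside. If $\rho\bar t\kappa_i\le\zeta/4$, (3.6) gives

$$\lambda^{-1}\mathcal A_iU_i\le-\frac{s\zeta}4y+2\bar\beta\rho y+r\rho^2M-\frac r2\zeta\rho^2y^{-q}\quad\text{a.e. on }(0,\infty).$$

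For small $\rho$, the first two terms sum to at most $-s\zeta y/8$. The third is absorbed by the fourth when $y\le y_*:=(\zeta/2M)^{1/q}$. It is absorbed by $-s\zeta y/8$ when $y\ge y_*$, provided $\rho^2\le s\zeta y_*/(8rM)$. Thus $\mathcal A_iU_i\le0$ for all $i$, the cases $i=1,2$ being clear. Also $U_i\ge-1$ for small $\rho$.

Replacing each switch by a cheapest path, we see that $u_i$ is at most the value for the costs $G$. Take a strategy for these costs and interrupt it at the time $\tau$ of its first switch that is not an edge. By Lemma 3.1, its payoff is at most

$$U_i(y)+E\big[e^{-r\tau}(K^*Y_\tau-H+1)^+1_{\tau<\infty}\big].$$

We have $(K^*Y-H+1)^+\le(K^*)^{1/\gamma}(H-1)^{1-1/\gamma}X$, and $e^{-rt}X_t$ is a supermartingale. Therefore

$$u_i\le w_i+M\zeta\lambda\rho^2+M(H-1)^{1-1/\gamma}\quad\text{on }\mathcal W. \tag{3.8}$$

We choose $\zeta$ small, then $\rho$ small, then $H$ large. By (3.7) and (3.8) we obtain (a). Since $\gamma$ and $q$ are fixed, all these numbers can be taken to be powers of 2 with polynomially bounded exponents.

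*Step 4: proof of (b).* The first claim follows from $g\le G+\delta$. We may assume that $H$ exceeds $2K^*$ plus the largest cost of an edge. Consider a cheapest path from $i$ to $j$.

If it contains a pair that is not an edge, then $g_{ij}\ge H$. By (3.1), any $l\in E_i\setminus\{2\}$ is then suitable, and this set is not empty.

Otherwise let $(i,l)$ be its first edge. Then $g_{ij}\ge G_{il}+g_{lj}$ and $u_l\ge u_j-g_{lj}$, which gives the inequality. No edge leaves node 2, so $l=2$ forces $j=2$.

*Step 5: proof of (c).* At such a local maximum we would have

$$u_i''\le\lambda\kappa_i/8,\qquad |u_i'-\bar K|\le M\lambda\rho,\qquad |u_i-\bar Ky|\le M\lambda\rho^2.$$

By (3.5), $\mathcal A_iu_i\le s\lambda\kappa_iy(y/8-1)+M\lambda\rho$. This is negative for small $\rho$, which contradicts $\mathcal A_iu_i=0$.

Finally, (3.4) follows from (a), (b) and (3.3). □

## 4 Encoding of quantified Boolean formulas

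Consider a formula

$$\Phi=\mathsf Q_1e_1\cdots\mathsf Q_ne_n\ (D_1\vee\dots\vee D_m),\qquad e_j\in\{-1,1\}.$$

Each $\mathsf Q_j$ is $\exists$ or $\forall$. Each term $D_l$ is a conjunction of conditions $e_j=\pm1$ on distinct variables. Deciding the truth of $\Phi$ is PSPACE-complete. Indeed, this holds for conjunctive normal forms [13], and PSPACE is closed under complement.

We fix the numbers

$$\alpha_j=8j,\qquad \alpha_0'=0,\qquad\alpha_j'=\alpha_j+2\ \ (j\ge1),\qquad \theta_j=8n+7+2(n-j),$$

$$\Theta=\theta_0=10n+7,\qquad \ell_j=(8\Theta^2)^{-j},\qquad \mu=\ell_{n+1}/2.$$

### 4.1 Charts and bridges

To each word $e\in\{-1,1\}^j$ we attach a chart $Z_e$, which acts on functions. For the empty word, $Z_\emptyset R(t)=R(t)-t$. If $e$ has length $j-1$ and $\omega=\pm1$, we set

$$Z_{e\omega}R(t)=Z_eR\big(\omega(\ell_j+t)\big)-\varphi_j(t),\qquad \varphi_j(t)=\tfrac12\alpha_j\ell_j^2+(\alpha_j+1)\ell_jt. \tag{4.1}$$

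Thus $Z_eR(t)$ is $R(z_e\pm t)$ minus an affine function, for some center $z_e\in[-1,1]$. Consequently, **each chart commutes with maxima, with the addition of constants and with every $\Gamma_\kappa$.** This allows one node to act at all $2^j$ centers at once.

**Definition 4.1** *Let $\pi$ be a parabola, $J$ an interval and $\chi:\{-1,1\}^j\to\{0,1\}$. A function $R$ carries $(\pi,J,\chi)$ at level $j$, with gap $\varepsilon>0$, if for each word $e$ of length $j$:*

- *$Z_eR\le\pi$ on $\mathbb R$;*
- *$Z_eR=\pi$ on $J$ if $\chi(e)=1$;*
- *$Z_eR\le\pi-\varepsilon$ on $J$ if $\chi(e)=0$.*

If several functions carry the same $\pi$ and $J$, their maximum carries the disjunction of their Boolean functions. The next lemma provides conjunctions.

**Lemma 4.1** *Let $R^k$ carry $(\pi_k,J_k,\chi_k)$, $k=1,2$, at the same level and with gap $\varepsilon\le\mu^2$. Let $\pi$ be a parabola of curvature $\kappa\ge1+\max(\pi_1'',\pi_2'')$. Define the contact points $t_k$ by $\pi'(t_k)=\pi_k'(t_k)$, and assume that*

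$$t_1<t_2\le t_1+1,\qquad [t_k-\mu,t_k+\mu]\subset J_k.$$

*With $c_k=\pi(t_k)-\pi_k(t_k)$, define the bridge*

$$[\pi;R^1,R^2]=\Gamma_\kappa\max(R^1+c_1,R^2+c_2).$$

*Then, with gap $\varepsilon\mu/16$, the bridge carries*

*(i) $(\pi,J,\chi_1\chi_2)$ for every $J\subset[t_1+\mu,t_2-\mu]$;*

*(ii) $(\pi,J,0)$ for every $J$ contained in $(-\infty,t_1-\mu]$ or in $[t_2+\mu,\infty)$.*

**Proof.** Fix $e$. Put $f_k=Z_eR^k+c_k$ and $f=\Gamma_\kappa\max(f_1,f_2)$, which is the bridge in the chart $Z_e$. We have

$$f_k\le\pi_k+c_k\le\pi-\tfrac12(t-t_k)^2. \tag{4.2}$$

Hence $f\le\pi$.

If $\chi_1(e)=\chi_2(e)=1$, the concave function $f-\pi$ vanishes at $t_1$ and $t_2$. So $f=\pi$ between these points.

Suppose $\chi_1(e)=0$. Considering separately $|t-t_1|\le\mu$ and $|t-t_1|>\mu$, we get

$$f_1\le\pi-\varepsilon/4-(t-t_1)^2/4\quad\text{on }\mathbb R.$$

Let $p=\varepsilon/8$ and $\tilde\pi=\pi+p(t-t_2)+p^2/2$. Then $\tilde\pi\ge f_2$ by (4.2). Moreover

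$$\tilde\pi-f_1\ge\varepsilon/4-p^2/2-p(t_2-t_1)\ge0.$$

Therefore $f\le\tilde\pi\le\pi-p\mu/2$ for $t\le t_2-\mu$. The case $\chi_2(e)=0$ is symmetric. This proves (i).

For (ii), the parabola $\pi+\mu(t-t_1)+\mu^2/2$ lies above $f_1$ and $f_2$, by (4.2) and $t_1<t_2$. So $f\le\pi-\mu^2/2$ for $t\le t_1-\mu$. The other half-line is symmetric. □

If $R^1$ and $R^2$ are maxima of nodes, their bridge is one new node. Its constants depend only on $\pi,\pi_1,\pi_2$.

### 4.2 Construction of the network

**Proposition 4.1** *From $\Phi$ one can compute in polynomial time a network with $O(nm)$ nodes, a rational $\varepsilon\in(0,\ell_1^2]$ and a maximum $T_0$ of nodes of index at least 3, such that on $[-\ell_1,\ell_1]$*

$$T_0(t)=t+\tfrac12\Theta t^2\ \text{ if }\Phi\text{ is true},\qquad T_0(t)\le t+\tfrac12\Theta t^2-\varepsilon\ \text{ if }\Phi\text{ is false}.$$

**Proof.** Introduce

$$\mathbf a_j(t)=-\ell_jt+\tfrac12\alpha_jt^2,\qquad \mathbf b_j(t)=\ell_jt+\tfrac12\alpha_j't^2,\qquad \bar J_j=[-\ell_j/2,\ell_j/2].$$

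Let $\pi=\kappa t^2/2+pt+\text{const}$, with $\alpha_j'+5\le\kappa\le\Theta$ and $|p|\le\Theta\ell_{j+1}$. Its contact points with $\mathbf a_j$ and $\mathbf b_j$ are

$$t_-=-\frac{\ell_j+p}{\kappa-\alpha_j},\qquad t_+=\frac{\ell_j-p}{\kappa-\alpha_j'},\qquad\text{and}\qquad 4\Theta\ell_{j+1}\le\pm t_\pm\le\tfrac3{10}\ell_j. \tag{4.3}$$

They lie in $\bar J_j$, at distance at least $\mu$ from its ends. Every contact with $\mathbf a_j$ or $\mathbf b_j$ below is of this form.

*Step 1: the terms.* For a term $D$, let $D|_j$ be the conjunction of its conditions on $e_1,\dots,e_j$. We construct nodes $B_j$ and $F_j^D$, $0\le j\le n$, such that at level $j$

$$B_j\text{ carries }(\mathbf b_j,\bar J_j,1),\qquad F_j^D\text{ carries }(\mathbf a_j,\bar J_j,D|_j). \tag{4.4}$$

We do this for $D_1,\dots,D_m$ and for the empty term. For the empty term we write $A_j$ in place of $F_j^D$, so that $A_j$ carries $(\mathbf a_j,\bar J_j,1)$. At level 0 we take $B_0=R_2$ and $F_0^D=R_1$.

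Assume (4.4) for some $j<n$, and write $\alpha=\alpha_{j+1}$ and $\ell=\ell_{j+1}$. For $t=\omega(\ell+t')$, with either sign $\omega$, we have

$$\tfrac12\alpha t^2-\varphi_{j+1}(t')=\mathbf a_{j+1}(t'),\qquad \tfrac12(\alpha+2)t^2-\ell^2-\varphi_{j+1}(t')=\mathbf b_{j+1}(t'). \tag{4.5}$$

Moreover $t'\in\bar J_{j+1}$ corresponds to $\omega t\in[\ell/2,3\ell/2]$. Define

$$B_{j+1}=\big[\tfrac12(\alpha+2)t^2-\ell^2;\,A_j,B_j\big].$$

If $e_{j+1}$ does not occur in $D$, define

$$F_{j+1}^D=\big[\tfrac12\alpha t^2;\,F_j^D,B_j\big].$$

By (4.3), Lemma 4.1 (i) applies to these bridges with $J=[-2\ell,2\ell]$. Then (4.5) gives (4.4) at level $j+1$.

If $e_{j+1}$ occurs in $D$, first form

$$P=\big[\tfrac12(\alpha-1)t^2;\,F_j^D,B_j\big].$$

This node carries $\big(\frac12(\alpha-1)t^2,[-2\ell,2\ell],D|_j\big)$ at level $j$. Then put

$$F_{j+1}^D=\begin{cases}\big[\tfrac12\alpha t^2;\,P,B_j\big]&\text{if }D\text{ requires }e_{j+1}=1,\\[2pt] \big[\tfrac12\alpha t^2;\,A_j,P\big]&\text{if }D\text{ requires }e_{j+1}=-1.\end{cases}$$

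In the first case the contact points are $0$ and $t_+\ge4\Theta\ell$. By Lemma 4.1, the bridge carries $D|_j$ on $[\ell/2,3\ell/2]$, and $0$ on $[-3\ell/2,-\ell/2]$. By (4.5), it carries $D|_{j+1}$ at level $j+1$. The second case is symmetric.

*Step 2: the quantifiers.* Let $\Phi_j(e_1,\dots,e_j)$ be the truth value of $\Phi$ when the first $j$ quantifiers are removed and their variables are fixed. For $j=n,\dots,0$, we construct a maximum of nodes $T_j$ such that at level $j$

$$T_j\text{ carries }\big(\tfrac12\theta_jt^2,\,[-\ell_{j+1},\ell_{j+1}],\,\Phi_j\big). \tag{4.6}$$

For $j=n$, take $T_n=\big[\frac12\theta_nt^2;\ \max_lF_n^{D_l},\,B_n\big]$.

Assume (4.6) at level $j+1$. Write $\theta=\theta_{j+1}$, $\alpha=\alpha_{j+1}$, $\ell=\ell_{j+1}$, and $\nu=\theta-\alpha\in[7,\Theta]$. We read (4.1) backwards. For each $\omega=\pm1$, the function $T_{j+1}$ carries at level $j$ the parabola

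$$\pi_\omega(t)=\varphi_{j+1}(\omega t-\ell)+\tfrac12\theta(\omega t-\ell)^2,$$

on the interval with center $\omega\ell$ and radius $\ell_{j+2}$, with Boolean function $e\mapsto\Phi_{j+1}(e,\omega)$. Let

$$\hat\pi_\omega(t)=\tfrac12(\theta+1)t^2-\omega\nu\ell t.$$

The contact point of $\hat\pi_\omega$ and $\pi_\omega$ is $\omega\ell$, since both have slope $\omega(\alpha+1)\ell$ there. Using $\pi_{+1}$ in the first bridge and $\pi_{-1}$ in the second, define

$$N_+=[\hat\pi_{+1};\,A_j,T_{j+1}],\qquad N_-=[\hat\pi_{-1};\,T_{j+1},B_j].$$

By (4.3) and Lemma 4.1, at level $j$,

$$N_+\text{ carries }\big(\hat\pi_{+1},[-3\Theta\ell,0],\Phi_{j+1}(\cdot,1)\big),\qquad N_-\text{ carries }\big(\hat\pi_{-1},[0,3\Theta\ell],\Phi_{j+1}(\cdot,-1)\big).$$

The parabola $\pi=\frac12\theta_jt^2=\frac12(\theta+2)t^2$ has contact point $-\omega\nu\ell$ with $\hat\pi_\omega$. This point lies in the corresponding interval, at distance at least $7\ell$ from its ends. We may thus define

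$$T_j=\begin{cases}[\pi;\,N_+,N_-]&\text{if }\mathsf Q_{j+1}=\forall,\\[2pt] \max\big([\pi;\,N_+,B_j],\ [\pi;\,A_j,N_-]\big)&\text{if }\mathsf Q_{j+1}=\exists.\end{cases}$$

In each of these bridges, $t_1\le-7\ell$ and $t_2\ge7\ell$. Lemma 4.1 (i) gives (4.6) at level $j$.

*Step 3: sizes.* There are $d'=O(nm)$ nodes, and each new node has a path to node 1. The curvatures are integers between 1 and $\Theta$. Each constant is obtained by a bounded number of arithmetic operations from these integers and the $\ell_j$, so it has polynomial length.

We start with gap $\mu^2$ and lose a factor $\mu/16$ at each bridge. Hence $\varepsilon=\mu^2(\mu/16)^{d'}$ is a valid gap throughout, and it has polynomial length. The assertion is (4.6) for $j=0$. □

## 5 Complexity in the multi-regime case

### 5.1 The value and the optimal decision

**Theorem 5.1** *Fix a rational $\gamma\in(0,1)$.*

*1) VALUE and SWITCH can be solved in polynomial space.*

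*2) Fix rationals $r>0$, $\sigma>0$, $b<r$, and one of the classes (HP), (HD). From a formula $\Phi$ one can compute in polynomial time an instance of this class and a rational $\Delta>0$, such that $v_2(1)=K_2$ and*

$$\begin{aligned}\Phi\text{ true}&\ \Longrightarrow\ v_d(1)\ge\mathcal Mv_d(1)+\Delta,\\ \Phi\text{ false}&\ \Longrightarrow\ v_d(1)=v_2(1)-g_{d2}.\end{aligned}$$

*Consequently, VALUE and SWITCH are PSPACE-complete in each class, and deciding whether $1\in\mathcal S_d$ is PSPACE-hard.*

**Economic interpretation.** Under (HP), the network is a catalogue of technologies. The curvature $\kappa_i$ measures the profit forgone in technology $i$, and each edge is an upgrade. A bridge describes a firm that hesitates between two upgrades and lets the price decide. Both exits have positive probability, so a loss at either of them lowers the value. This is a conjunction. A choice between two otherwise equivalent upgrades is a disjunction.

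The firm may switch at any time, but the costs are tuned so that it prefers to wait for prescribed prices. These prices are nested at finer and finer scales, so the current price records the earlier outcomes. The value of waiting today then depends on a whole tree of contingencies.

**Proof of Theorem 5.1.** Part 1) is proved in the Appendix. For part 2), take the network of Proposition 4.1 and add a last node

$$R_d=\Gamma_\kappa h_d,\qquad h_d=\max(T_0,R_2),\qquad\kappa=16/\varepsilon.$$

Apply Proposition 3.1 with $\eta=\varepsilon/1000$, and put $\Delta=\lambda\rho^2\varepsilon/200$. By (a), $v_2(1)=K_2$.

• *Case: $\Phi$ is true.* Then $h_d(0)=0$. For $p=1/(2\kappa)\le\ell_1$, we have $h_d(-p)\ge-p$ and $h_d(p)\ge2p$. By (3.2),

$$R_d(0)\ge\frac p2-\frac{\kappa p^2}2=\frac\varepsilon{128}.$$

Then (3.4) gives $u_d(1)-\mathcal Mu_d(1)\ge\Delta$.

• *Case: $\Phi$ is false.* Since $\varepsilon\le\ell_1^2\le1/\Theta$, Proposition 4.1 gives

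$$T_0(t)\le2t-\varepsilon/2\qquad\text{for }|t|\le\varepsilon/4. \tag{5.1}$$

So $h_d=2t$ on this interval. By Lemma 3.2 (ii), $R_d=2t$ for $|t|\le\varepsilon/8$. Let

$$\mathcal W_0=\{y:|t|\le\varepsilon/8\},\qquad \psi=u_d-u_2+g_{d2}\ge0.$$

By (a), (b) and (3.3), we have $\psi\le2\eta\lambda\rho^2$ on $\mathcal W_0$.

We claim that $\psi=0$ on $\mathcal S_d\cap\mathcal W_0$. Indeed, let $j\ne2,d$, and take $l\ne2$ as in (b). By (a), (3.3) and (5.1), on $\mathcal W_0$,

$$u_j-g_{dj}\le u_l-G_{dl}\le u_2-G_{d2}-\lambda\rho^2(\varepsilon/2-\eta)<u_2-g_{d2}.$$

So only regime 2 can attain the maximum in $\mathcal Mu_d$, which proves the claim.

Suppose that $\psi(1)>0$. Then $\psi(y)-\lambda\kappa(y-1)^2/16$ has a positive maximum on $\mathcal W_0$. At the ends of $\mathcal W_0$, this function is at most $\lambda\rho^2(2\eta-\varepsilon/64)<0$. On $\mathcal S_d\cap\mathcal W_0$, it is nonpositive. The maximum is therefore a local maximum in $\mathcal C_d$. Since $u_2=K_2y$, this contradicts (c). Hence $\psi(1)=0$.

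This proves the two implications, and so the hardness of SWITCH and of the question $1\in\mathcal S_d$. For VALUE, take $\xi=K_2-g_{d2}$ and note that $\mathcal Mv_d(1)\ge\xi$. □

**Remark 5.1** The gap $\Delta$ and the small switching costs have polynomial length, but are exponentially small. Under (HP), one may multiply all profits and costs by $1/\Delta$. The gap is then 1 and the data are large. As for the knapsack problem, the binary encoding is part of the statement.

### 5.2 The number of thresholds

The first step of the construction also gives a lower bound that needs no complexity assumption.

**Theorem 5.2** *In each of the classes (HP) and (HD), and for every $n\ge1$, there is an instance with $d=2n+3$ regimes for which $\mathcal C_d$ has at least $2^n$ connected components.*

**Proof.** Keep only the nodes $A_j,B_j$, $0\le j\le n$. Add the node $R_d=\Gamma_\kappa h_d$, with $h_d=\max(A_n,B_n)$ and $\kappa=200/\ell_n$. Apply Proposition 3.1 with $\eta=\ell_n^2/(8\kappa)$.

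For each word $e$ of length $n$, we have $Z_eh_d(0)=0$ and $Z_eh_d(t)\ge\ell_n|t|$ on $\bar J_n$. Taking $p=p'=\ell_n/\kappa$ in (3.2), we get

$$(R_d-h_d)(z_e)\ge\ell_n^2/(2\kappa).$$

By (3.4), the point $1+\rho z_e$ belongs to $\mathcal C_d$.

If two words first differ at position $j$, their centers are at distance at least $2\ell_j-2\sum_{l>j}\ell_l\ge\ell_n$. Suppose that two of the points $1+\rho z_e$ lie in the same component of $\mathcal C_d$. Then $\mathcal C_d\cap\mathcal W$ contains an interval $[y_0-\rho p,y_0+\rho p]$ with $p=\ell_n/2$.

By (a) and Lemma 3.2 (i), $u_d-\bar Ky$ differs from its value at $y_0$ by at most $\lambda\rho^2(2p+2\eta)\le4p\lambda\rho^2$ on this interval. At its ends, $\lambda\kappa(y-y_0)^2/16>4p\lambda\rho^2$. So $u_d-\bar Ky-\lambda\kappa(y-y_0)^2/16$ has an interior maximum, which contradicts (c). □

## Appendix: proof of the polynomial space bound

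We prove Theorem 5.1 1). The idea is to guess a supersolution from left to right. We smooth the value functions as in the error analysis of monotone schemes [1], and make the inequalities strict by a convex combination, as in the appendix of [9].

*Step 1: the procedure.* Let $L$ and $1/h$ be powers of 2 with polynomially bounded exponents, to be chosen below, with $1/h\ge L$. Divide $[1/L,L]$ into cells of length $h$.

We consider $C^1$ functions $U_1,\dots,U_d$ that are quadratic on each cell. Their values and slopes at $1/L$, and their second derivatives on each cell, are required to be multiples of $h$ bounded by $1/h$ in absolute value. The values and slopes at all grid points then have polynomial length.

A nondeterministic machine guesses these numbers cell by cell, and stores only those of the current cell. It checks that

$$\mathcal A_jU_j\le0,\qquad U_j\ge U_l-g_{jl}\qquad\text{on each cell, for all }j\ne l, \tag{A.1}$$

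$$U_j(y)\ge K^*y\quad\text{for }y\in\{1/L,L\}\text{ and all }j,\qquad U_i(1)\le\xi+\Delta/2. \tag{A.2}$$

Each condition in (A.1) is a sign condition on a rational quadratic polynomial on an interval, and can be checked exactly. The machine uses polynomial space.

If it accepts, apply Lemma 3.1 up to the exit time from $(1/L,L)$, and bound the remaining profit by $K^*Y$. This gives $u_i(1)\le\xi+\Delta/2$.

*Step 2: existence of an accepting run.* Suppose that $u_i(1)\le\xi$. Fix a smooth probability density $\chi$ supported in $[0,1]$, and let $\eta=\min\{1,\Delta/(12K^*+8)\}$. Set

$$\tilde u_j(y)=\int u_j(ye^{\eta z})\chi(z)\,dz.$$

These functions are smooth and nonnegative, and $\tilde u_j\ge\tilde u_l-g_{jl}$. By dynamic programming, with $Y$ evolving in regime $j$,

$$u_j(y)\ge E\Big[\int_0^te^{-rt'}k_jY_{t'}\,dt'+e^{-rt}u_j(Y_t)\Big].$$

Since $Y$ is linear in its initial value and $e^{\eta z}\ge1$, the same inequality holds for $\tilde u_j$. Letting $t\downarrow0$, we get $\mathcal A_j\tilde u_j\le0$. Put

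$$\hat U_j=(1-\eta)\tilde u_j+\eta\big(1+K^*y+y^{1/\gamma}\big).$$

Since $b_j<r$, we have

$$\mathcal A_j\hat U_j\le-\eta r,\qquad \hat U_j-\hat U_l+g_{jl}\ge\eta g_{jl}.$$

Choose $L\ge\max\{2,\ 2K^*/\eta,\ (K^*/\eta)^{\gamma/(1-\gamma)}\}$. Then $\hat U_j\ge K^*y+\eta/2$ at $1/L$ and at $L$. By (3.1),

$$\hat U_i(1)\le u_i(1)+\eta(3K^*+2)\le\xi+\Delta/4.$$

So $\hat U$ satisfies (A.1) and (A.2) with margins at least $2^{-P}$, for some $P$ polynomial in the input length.

By (3.1), and by differentiating the kernel, the functions $\hat U_j$ and their first three derivatives are bounded on $[1/L,L]$ by $2^{P}$, after increasing $P$. Round their values and slopes at $1/L$, and their second derivatives at the left end of each cell, to multiples of $h$. The resulting piecewise quadratic functions differ from $\hat U_j$, together with their first two derivatives, by at most a constant times $2^PL^2h$. For $h=2^{-P'}$ with a sufficiently large polynomial $P'$, they are admissible guesses and satisfy (A.1) and (A.2).

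*Step 3: conclusion.* The machine has an accepting run if $u_i(1)\le\xi$, and none if $u_i(1)\ge\xi+\Delta$. By Savitch's theorem [12], nondeterministic and deterministic polynomial space coincide. Hence VALUE is in PSPACE. Bisection in $[0,K^*]$ then gives every $u_j(1)$ within $\Delta/8$ in polynomial space, which solves SWITCH. □

## References

[1] Barles G. and E.R. Jakobsen (2005): "Error bounds for monotone approximation schemes for Hamilton-Jacobi-Bellman equations", *SIAM J. Numer. Anal.*, 43, 540-558.

[2] Bayraktar E. and M. Egami (2010): "On the one-dimensional optimal switching problem", *Math. Oper. Res.*, 35, 140-159.

[3] Brekke K. and B. Øksendal (1994): "Optimal switching in an economic activity under uncertainty", *SIAM J. Control Optim.*, 32, 1021-1036.

[4] Dayanik S. and I. Karatzas (2003): "On the optimal stopping problem for one-dimensional diffusions", *Stochastic Process. Appl.*, 107, 173-212.

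[5] Décamps J.-P., Mariotti T. and S. Villeneuve (2006): "Irreversible investment in alternative projects", *Economic Theory*, 28, 425-448.

[6] Dixit A. (1989): "Entry and exit decisions under uncertainty", *J. Political Economy*, 97, 620-638.

[7] Duckworth K. and M. Zervos (2001): "A model for investment decisions with switching costs", *Ann. Appl. Probab.*, 11, 239-260.

[8] Fearnley J., Ibsen-Jensen R. and R. Savani (2020): "One-clock priced timed games are PSPACE-hard", *Proc. 35th ACM/IEEE Symposium on Logic in Computer Science*.

[9] Ly Vath V. and H. Pham (2007): "Explicit solution to an optimal switching problem in the two-regime case", *SIAM J. Control Optim.*, 46, 395-426.

[10] Papadimitriou C. and J. Tsitsiklis (1999): "The complexity of optimal queuing network control", *Math. Oper. Res.*, 24, 293-305.

[11] Pham H., Ly Vath V. and X.Y. Zhou (2009): "Optimal switching over multiple regimes", *SIAM J. Control Optim.*, 48, 2217-2253.

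[12] Savitch W. (1970): "Relationships between nondeterministic and deterministic tape complexities", *J. Comput. System Sci.*, 4, 177-192.

[13] Stockmeyer L. and A. Meyer (1973): "Word problems requiring exponential time", *Proc. 5th ACM Symposium on Theory of Computing*, 1-9.

[14] Suzuki K. (2025): "A viscosity solution as a piecewise classical solution to a free boundary problem for the optimal switching problem with simultaneous multiple switches", arXiv:2508.05252.

[15] Walukiewicz I. (2001): "Pushdown processes: games and model-checking", *Information and Computation*, 164, 234-263.

[16] Xia H. and D. Yao (2026): "Optimal two-mode switching with setup costs for a controlled Ornstein-Uhlenbeck process", arXiv:2610.27552.
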